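\documentclass[12pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dS}{d_{\rm S}}
\newcommand{\dL}{d_{\rm LogS}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\FMP}{\hat F_m^{\rm MP}}
\newcommand{\fMP}{\hat f_m^{\rm MP}}
\newcommand{\result}[2]{\medskip\noindent{\bf #1.} {\em #2}\medskip}

\title{Optimal Predictive Inference Based on\\ Markov Chain Monte Carlo Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian forecast is usually known only through Markov chain Monte Carlo (MCMC) draws, and any approximation built from the draws incurs a loss in expected score. We determine the smallest achievable worst-case loss up to universal constant factors. For $m$ draws from a sampler with relaxation time $\tau$, it is $n = \lfloor m/\tau \rfloor$ times the worst-case mean score divergence caused by giving a single draw the weight $1/n$. Under the logarithmic score and the continuous ranked probability score (CRPS), this holds in finite samples for every model, with no smoothness, boundedness or tail conditions. On compact parameter spaces and for uniformly ergodic samplers, it extends to all proper scoring rules with a jointly convex divergence, subject to continuity conditions. The widely recommended mixture-of-parameters estimator is always optimal under the CRPS. Under the logarithmic score it can miss the optimal rate by a power of $m$, already in Gaussian models, and we construct a correction that attains the optimal rate in every model.
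\end{abstract}

\section{Introduction}

Bayesian forecasts account for parameter uncertainty by averaging over it. If $F_\theta$ is the predictive distribution given the parameter $\theta \in \Theta$, and $P$ is the posterior, the forecaster would like to issue
\[
F_P = \int_\Theta F_\theta \dd P(\theta).
\]
What she typically has is a dependent sample $\theta_1, \ldots, \theta_m$ from $P$. The standard substitute for $F_P$ is the {\em mixture-of-parameters}\/ (MP) estimator
\[
\FMP = \frac1m \sum_{i=1}^m F_{\theta_i}
\]
of Gelfand and Smith (1990). Alternatives simulate $X_i \sim F_{\theta_i}$ and then use the empirical distribution, a kernel density estimate or a Gaussian fit.

Kr\"uger et al.~(2021) proposed to judge such approximations by the divergence of the proper scoring rule under which the forecast will be evaluated. They proved that the MP estimator is consistent relative to the CRPS in full generality, and relative to the logarithmic score (LogS) for continuous densities on a bounded interval. It beat the competitors in their experiments, and they recommended it for general use. They left convergence rates aside, as these tend to require conditions that are hard to check. Their comparison also covers only four methods, and does not tell how much room for improvement remains.

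We address three questions. First, what is the best accuracy that {\em any}\/ method can extract from MCMC output, for a given model and scoring rule? Second, does the MP estimator achieve it? Third, if not, which method does? The first question is answered by a single formula, which involves neither covering numbers nor regularity conditions (Theorems 1 and 3). The second has a positive answer for the CRPS and a negative one for the logarithmic score. For the third, it suffices to raise the MP density where the sample may have missed probability mass.

Several lines of earlier work are close to ours. For independent draws, the soft covering bounds of information theory control $\KL(\FMP \| F_P)$ by an expression similar to our formula (Hayashi, 2006; Hou and Kramer, 2013). Goldfeld et al.~(2020) show for Gaussian location mixtures that this divergence is of order $1/m$ exactly when the $\chi^2$ mutual information is finite. These results concern one estimator, and the divergence has its arguments in the opposite order. The logarithmic score requires $\KL(F_P \| \FMP)$, which is sensitive to mass that the sample misses and can be infinite. Minimax rates in this direction are known for discrete distributions (Braess and Sauer, 2004; Kamath et al., 2015), which correspond to $F_\theta = \delta_\theta$. Yang and Barron (1999) and Compton et al.~(2026) treat the different problem in which only independent draws from $F_P$ are observed. Like the latter authors, we upgrade an estimate that is accurate in Hellinger distance, but we do so by a convex program instead of a covering. To our knowledge, matching bounds for arbitrary models have not been available, even for independent parameter draws.

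Section \ref{sec:setting} defines the risk of an approximation and the quantity that governs it. Section \ref{sec:results} states the results, Section \ref{sec:examples} works out two Gaussian models, and Section \ref{sec:discussion} closes with a discussion. Proofs are collected in Appendices \ref{app:lower} to \ref{app:examples}.

\section{Formal Setting} \label{sec:setting}

A {\em model}\/ is a measurable family $(F_\theta)_{\theta \in \Theta}$ of distributions on a standard Borel space $\Omega$. The parameter space $\Theta$ is any measurable space and may include latent variables. We write $P(V) = \int V \dd P$ and $\log_+ = \max(\log, 0)$.

\subsection{Samplers and approximation methods}

We measure the dependence of the draws by an integer $\tau \geq 1$, as follows.
\begin{itemize}
\item[(A)] The draws form a stationary Markov chain with invariant distribution $P$. Its kernel $\cK$ satisfies $\|\cK^\tau h\|_{L_2(P)} \leq \frac12 \|h\|_{L_2(P)}$ for all $h \in L_2(P)$ with $P(h) = 0$.
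\end{itemize}
Reversibility is not required. A reversible chain with absolute spectral gap $\gamma$ satisfies (A) with $\tau = \lceil (\log 2)/\gamma \rceil$, and reversible, geometrically ergodic chains have such a gap (Roberts and Rosenthal, 1997). For one result we need uniform ergodicity, in a form that implies (A).
\begin{itemize}
\item[(B)] The draws form a stationary Markov chain with invariant distribution $P$, and $\cK^\tau(\theta, \cdot) \geq \frac12 P$ for all $\theta$.
\end{itemize}
Throughout, $m \geq 2\tau$, and $n = \lfloor m/\tau \rfloor$ is called the {\em effective sample size}.

An {\em approximation method}\/ is a measurable rule that turns $(\theta_i)_{i=1}^m$, possibly with independent auxiliary randomness, into a forecast $\hat F_m$. It may use the model and $\tau$, but it has no further access to $P$ or $\cK$. This includes thinning, reweighting the draws, and every method based on simulated outcomes $X_i$.

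\subsection{Proper scoring rules and score divergences}

Let ${\rm S}(G,F)$ be the expected score of the forecast $G$ when the outcome has distribution $F$, with smaller scores being better. For a proper scoring rule, the divergence $\dS(G,F) = {\rm S}(G,F) - {\rm S}(F,F)$ is nonnegative (Gneiting and Raftery, 2007). The two main examples are
\[
\dL(G,F) = \KL(F \| G) = \int f \log \frac fg \dd\mu, \qquad
d_{\rm CRPS}(G,F) = \int_\real (G(z) - F(z))^2 \dd z,
\]
with values in $[0,\infty]$. Under the logarithmic score, the $F_\theta$ have jointly measurable densities $f_\theta$ with respect to a $\sigma$-finite measure $\mu$, and $f_P$ and $\fMP$ denote the mixture densities. Under the CRPS, $\Omega = \real$ and distributions are identified with their distribution functions.

\subsection{Optimal approximations}

Fix a measurable weight function $V : \Theta \to [1,\infty)$, which the method may also use. The {\em optimal risk}\/ is
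\[
R_m(V) = \inf_{\hat F_m} \; \sup_{P, \cK} \; \frac{\E \, \dS(\hat F_m, F_P)}{P(V)},
\]
where the supremum is over all posteriors with $P(V) < \infty$ and all samplers satisfying (A). For $V = 1$ this is the usual minimax risk. A weight such as $V(\theta) = 1 + |\theta|^p$ asks for a guarantee proportional to a posterior moment, which is the natural requirement on an unbounded parameter space.

Now define
\begin{equation} \label{eq:influence}
I_n(G,P) = n \int_\Theta \dS \Big( G, \big(1 - \tfrac1n\big) G + \tfrac1n F_\theta \Big) \dd P(\theta),
\qquad I_n(P) = I_n(F_P, P).
\end{equation}
We call $I_n(P)$ the {\em influence}, as it measures how far one draw with weight $1/n$ moves the forecast. It involves neither a Markov chain nor an estimator. Its worst case is
\[
I_n^*(V) = \sup_{P : P(V) < \infty} \frac{I_n(P)}{P(V)}.
\]

\section{Optimality results} \label{sec:results}

\subsection{The optimal risk}

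\result{Theorem 1 (optimal risk relative to the LogS and CRPS)}{There is a universal constant $C$ such that, under the logarithmic score or the CRPS, for every model, every weight function $V$ and all $m \geq 2\tau$,
\begin{equation} \label{eq:main}
\tfrac16 \, I_n^*(V) \leq R_m(V) \leq C \, I_n^*(V).
\end{equation}
Under the CRPS and assumption (A), $\E \, d_{\rm CRPS}(\FMP, F_P) \leq 3 I_n(P)$ for every $P$.}

In particular, $R_m(V)$ is infinite exactly when $I_n^*(V)$ is. The constant does not depend on the model, on the dimensions of $\Theta$ and $\Omega$, or on the sampler. Under the CRPS, no method improves on the worst case of the MP estimator by more than a factor of 18. The substance of the theorem lies in the logarithmic score.

\subsection{Approximations under the logarithmic score} \label{sec:log}

For nonnegative, integrable functions $g$ and $g'$, let ${\rm h}^2(g,g') = \int (\sqrt g - \sqrt{g'})^2 \dd\mu$ and
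\[
\kappa(g,P) = \int_\Theta \int_\Omega f_\theta \log_+ \frac{f_\theta}{3 n g} \dd\mu \dd P(\theta).
\]
Thus $\kappa$ penalizes $g$ only where it is smaller than a plausible conditional density by a factor of more than $3n$. The method that attains the upper bound in \eqref{eq:main} minimizes
\begin{equation} \label{eq:program}
{\rm h}^2(g, \fMP) + \sup_{P : P(V) < \infty} \Big\{ \kappa(g,P) - {\rm h}^2(f_P, \fMP) - I_n^*(V) \, P(V) \Big\}
\end{equation}
over $g$, and issues the density $g / \int g \dd\mu$. This is a strongly convex program in $\sqrt g$, and its solution lies above $\fMP$. It guards against all posteriors, discounting those whose forecast is far from the MP estimate.

Often one can replace \eqref{eq:program} by an explicit lower limit for the density. The same analysis gives a rate for the uncorrected MP estimator.

\result{Theorem 2 (explicit approximations relative to the LogS)}{Suppose that (A) holds, and let $C$ denote a universal constant.
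\begin{itemize}
\item[(a)] Let $U \geq 0$ and $b$ be measurable functions with $f_\theta(y) \leq e^{U(\theta)} b(y)$ for all $\theta$ and $y$, and let $Z = \int b \dd\mu < \infty$. Then the forecast $\hat F_m$ with density proportional to $\max\{\fMP, b/(3n)\}$ satisfies
\[
\E \, \dL(\hat F_m, F_P) \leq C \, \{ P(U) + Z/n \}.
\]
\item[(b)] The MP estimator satisfies
\[
\E \, \dL(\FMP, F_P) \leq C \int I_n(F_{\theta'}, P) \dd P(\theta')
\leq \frac Cn \iint \chi^2(F_\theta \| F_{\theta'}) \dd P(\theta) \dd P(\theta').
\]
\end{itemize}}

We call the method in (a) the {\em floored}\/ MP estimator. It is in the spirit of Laplace's rule of succession and of the envelopes used by Shtarkov (1987) and Mourtada and Ga\"iffas (2022). Part (b) shows that the MP estimator does well when typical draws give similar forecasts. Its bound measures influence relative to a single draw, whereas the optimal method is governed by influence relative to $F_P$.

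Theorem 1 also ties the number of draws needed to two classical quantities.

\result{Corollary (sample size requirements under the LogS)}{
\begin{itemize}
\item[(a)] For fixed $\tau$, the parametric rate $R_m(V) = O(1/m)$ is attainable if and only if $\sup_P \int \chi^2(F_\theta \| F_P) \dd P(\theta) / P(V) < \infty$.
\item[(b)] Let $\mathcal C = \sup_P \int \KL(F_\theta \| F_P) \dd P(\theta)$ be the Shannon capacity of the model. Then $R_m(1) \leq 1$ requires $m \geq \tau e^{\mathcal C - 7}$.
\end{itemize}}

Capacity is additive over products of models. By (b), joint forecasts of $k$ quantities with separate parameters therefore need a number of draws that is exponential in $k$ in the worst case, whatever method is used. Kr\"uger et al.~(2021) anticipated difficulties for the MP estimator in high dimensions, and Chatterjee and Diaconis (2018) found a threshold of similar form for importance sampling.

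\subsection{General scoring rules}

The formula in Theorem 1 is not tied to these two scores. Consider the following condition on a proper scoring rule and a model.
\begin{itemize}
\item[(C)] The space $\Theta$ is compact and metric, and all mixtures $F_P$ lie in the domain of the scoring rule. The entropy $H(P) = {\rm S}(F_P,F_P)$ is finite and weakly continuous. The divergence $D(Q,P) = \dS(F_Q,F_P)$ is jointly convex and weakly lower semicontinuous.
\end{itemize}

\result{Theorem 3 (optimal risk relative to convex scoring rules)}{Under assumption (C), the bounds \eqref{eq:main} hold with a universal constant $C$ when the supremum in $R_m(V)$ is restricted to samplers satisfying (B).}

The constant does not depend on the scoring rule either. Joint convexity holds for all kernel scores, including the energy score, and for the censored likelihood score. It also holds for the power scores of order between 1 and 2 (Bauschke and Borwein, 2001), and it is preserved under sums.

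Some such condition is needed. For a binary outcome with $F_\theta = \delta_\theta$ and the zero-one score, the uniform posterior has $I_n(P) = 1/2$ for all $n$, although the MP estimator has risk $O(n^{-1/2})$.

\section{Gaussian examples} \label{sec:examples}

Table \ref{tab:rates} reports rates under the logarithmic score for two basic models. The second is the one in the main simulation study of Kr\"uger et al.~(2021). The entries are derived in Appendix \ref{app:examples}.

\begin{table}[ht]
\centering
\caption{Weighted worst-case risk under the logarithmic score, for $p > 0$ and large $n$, up to factors that depend only on $p$ and $k$. The floored MP estimator attains the optimal risk in both models. \label{tab:rates}}
\medskip
\begin{tabular}{llll}
\toprule
Model & Weight $V(\theta)$ & Optimal risk & Risk of MP estimator \\
\midrule
$\mathcal N(\theta, I)$ on $\real^k$ & $1 + |\theta|^p$ & $n^{-1 + k/(p+k)}$ & at least $n^{-1+2/p}$ \\
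$\mathcal N(0, \theta^2)$ on $\real$ & $\theta^p + \theta^{-p}$ & $n^{-1} \log n$ & at least $n^{-1+2/p}$ \\
\bottomrule
\end{tabular}
\end{table}

In both univariate models the MP estimator loses a power of $n$, for every value of $p$. For $p = 2$, its worst-case risk does not even tend to zero.

The gap also occurs at a fixed posterior. In the univariate location model, let $P$ be a Student $t$ distribution with $\nu$ degrees of freedom. Then the MP estimator has expected divergence at least of order $m^{-1+2/\nu}$ under {\em every}\/ stationary sampler. The floored estimator achieves $O(n^{-1+1/(p+1)})$ for any chosen $p < \nu$. For $\nu = 4$, the exponent improves from at best $-1/2$ to nearly $-4/5$.

\section{Discussion} \label{sec:discussion}

We have reduced the best achievable accuracy of a simulation-based forecast to the influence of a single draw, with the sampler entering only through $m/\tau$. The results support the use of the MP estimator under the CRPS. Under the logarithmic score they support it when the conditional forecasts are similar to each other, and call for a floor when the posterior has heavy tails.

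There are limitations. Optimality is meant in the weighted worst-case sense. Our proofs give large upper constants, in the millions for the logarithmic score, and we have not tried to reduce them. The corrected estimators use $\tau$, and \eqref{eq:program} is in general an infinite-dimensional program. The lower bound does not apply to methods that evaluate the posterior density or its gradient, such as gradient-based control variates. Finally, we have not proved Theorem 3 under (A) alone, and it does not cover non-convex rules such as the Dawid--Sebastiani score.

\section*{References}
\begingroup \small \setlength{\parindent}{0pt} \setlength{\parskip}{2pt}

Bauschke, H.~H. and Borwein, J.~M. (2001). Joint and separate convexity of the Bregman distance. In {\em Inherently Parallel Algorithms in Feasibility and Optimization and their Applications}. Elsevier, 23--36.

Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. {\em Bernoulli}, 4, 329--375.

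Braess, D. and Sauer, T. (2004). Bernstein polynomials and learning theory. {\em J. Approx. Theory}, 128, 187--206.

Chafa\"i, D. (2004). Entropies, convexity, and functional inequalities. {\em J. Math. Kyoto Univ.}, 44, 325--363.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. {\em Ann. Appl. Probab.}, 28, 1099--1135.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. Preprint, arXiv:2602.16142.

Fan, K. (1972). A minimax inequality and applications. In {\em Inequalities III}. Academic Press, 103--113.

Gelfand, A.~E. and Smith, A.~F.~M. (1990). Sampling-based approaches to calculating marginal densities. {\em J. Amer. Statist. Assoc.}, 85, 398--409.

Gneiting, T. and Raftery, A.~E. (2007). Strictly proper scoring rules, prediction, and estimation. {\em J. Amer. Statist. Assoc.}, 102, 359--378.

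Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. {\em IEEE Trans. Inform. Theory}, 66, 4368--4391.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. {\em IEEE Trans. Inform. Theory}, 52, 1562--1575.

Hou, J. and Kramer, G. (2013). Informational divergence approximations to product distributions. In {\em Proc. 13th Canadian Workshop on Information Theory}, 76--81.

Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A.~T. (2015). On learning distributions from their samples. In {\em Proc. 28th Conference on Learning Theory}, 1066--1100.

Kr\"uger, F., Lerch, S., Thorarinsdottir, T. and Gneiting, T. (2021). Predictive inference based on Markov chain Monte Carlo output. {\em Int. Stat. Rev.}, 89, 274--301. arXiv:1608.06802.

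Lata{\l}a, R. and Oleszkiewicz, K. (2000). Between Sobolev and Poincar\'e. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1745. Springer, 147--168.

Le\'on, C.~A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. {\em Ann. Appl. Probab.}, 14, 958--970.

Mourtada, J. and Ga\"iffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. {\em J. Mach. Learn. Res.}, 23(31), 1--49.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. {\em Z. Wahrsch. Verw. Gebiete}, 43, 309--318.

Roberts, G.~O. and Rosenthal, J.~S. (1997). Geometric ergodicity and hybrid Markov chains. {\em Electron. Commun. Probab.}, 2, 13--25.

Shtarkov, Y.~M. (1987). Universal sequential coding of single messages. {\em Probl. Inf. Transm.}, 23, 175--186.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\em Ann. Statist.}, 27, 1564--1599.

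\endgroup

\appendix

\section{Lower bounds in Theorems 1 and 3} \label{app:lower}

We use the lazy chain familiar from Le\'on and Perron (2004), and the superadditivity that is dual to the tensorization of convex entropies (Lata{\l}a and Oleszkiewicz, 2000; Chafa\"i, 2004).

Fix a method and a posterior $P$ with $P(V) < \infty$. Let $\vartheta_1, \ldots, \vartheta_n$ be independent draws from $P$, with empirical measure $P'$. Independently, let $j_1$ be uniform on $\{1,\ldots,n\}$. At each later step, redraw the index uniformly with probability $\gamma = 1 - 2^{-1/\tau}$, and keep it otherwise. Given $P'$, the sequence $\theta_i = \vartheta_{j_i}$ is a stationary chain with $\cK^\tau(\theta,\cdot) = \frac12 \delta_\theta + \frac12 P'$. It thus satisfies (B) and (A) for the posterior $P'$. A given index is never visited with probability
\begin{equation} \label{eq:miss}
(1 - 1/n)(1 - \gamma/n)^{m-1} \geq \tfrac12 (1-\gamma)^{(m-1)/n} \geq \tfrac12 \, 2^{-(n+1)/n} > \tfrac16 .
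\end{equation}

Condition on the indices and on the auxiliary randomness, and relabel so that the visited indices are $1, \ldots, s$. Then $\hat F_m$ is a function of $\vartheta_1, \ldots, \vartheta_s$. The distributions
\[
M_j = \frac1n \sum_{i \leq j} F_{\vartheta_i} + \Big(1 - \frac jn\Big) F_P
\]
form a martingale with $M_n = F_{P'}$. For $j > s$,
\[
\E \, \dS(\hat F_m, M_j) = \E \, \dS(\hat F_m, M_{j-1}) + \E \, \dS(M_{j-1}, M_j).
\]
For the LogS and CRPS, this is the integral of the usual bias--variance identity for a Bregman divergence. Under (C), it follows because ${\rm S}(G,\cdot)$ is affine and $H$ is bounded.

Given $\vartheta_j$, the pair $(M_{j-1}, M_j)$ has mean $(F_P, (1-1/n)F_P + F_{\vartheta_j}/n)$. In all three cases the divergence is jointly convex, so Jensen's inequality gives $\E \, \dS(M_{j-1},M_j) \geq I_n(P)/n$. Summing over $j > s$, averaging over the indices and using \eqref{eq:miss}, we obtain
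\[
\E \, \dS(\hat F_m, F_{P'}) \geq I_n(P)/6 .
\]
If the method has weighted worst-case risk $A$, the left-hand side is at most $A \, \E P'(V) = A \, P(V)$. Hence $A \geq I_n^*(V)/6$.

\section{Upper bounds for the CRPS and the logarithmic score} \label{app:log}

From here on, $C$ denotes universal constants whose value may change. For a function $h$ on $\Theta$, put $\hat h = m^{-1} \sum_i h(\theta_i)$.

\result{Lemma 1}{Assume (A), and let $P(h) = 0$ and $P(h^2) = \sigma^2$. Then $\E \hat h^2 \leq 3\sigma^2/n$. If moreover $|h| \leq L$, then $\E \hat h^4 \leq 96 \sigma^4/n^2 + 192 L^2 \sigma^2/n^3$.}

\noindent {\em Proof.} The average $\hat h$ is a convex combination of the averages along the residue classes modulo $\tau$, each with $N \geq n$ terms. By convexity it suffices to treat $N$ consecutive states of a chain with kernel $T = \cK^\tau$. Write $h_i$ for the value of $h$ at the $i$th state. The lag $a$ covariance is at most $2^{-a}\sigma^2$ in modulus, which gives the first bound.

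For $i \leq j \leq k \leq l$ with gaps $a, b, c$, we have $\E h_i h_j h_k h_l = \langle u, T^b v \rangle$ in $L_2(P)$, where $u = h \cdot (T^*)^a h$ and $v = h \cdot T^c h$. Here $|P(u)| \leq 2^{-a}\sigma^2$ and $\|u\| \leq 2^{-a} L \sigma$, and similarly for $v$. Therefore
\[
|\E h_i h_j h_k h_l| \leq 2^{-a-c} \sigma^4 + 2^{-a-b-c} L^2 \sigma^2 .
\]
Summing over ordered quadruples gives at most $4N^2\sigma^4 + 8NL^2\sigma^2$, and each has at most 24 rearrangements. \hfill $\Box$

\medskip
Under the CRPS, $I_n(P) = n^{-1} \int {\rm Var}_P (F_\theta(z)) \dd z$. Applying Lemma 1 to $h(\theta) = F_\theta(z) - F_P(z)$ and integrating over $z$ proves the CRPS part of Theorem 1. The rest of this appendix concerns the logarithmic score.

\subsection*{An inequality for data-dependent corrections}

For $w \geq 0$ define
\[
\phi(w) = (n-1+w) \log \frac{n-1+w}{n} - (w-1) = \int_1^w \frac{w-t}{n-1+t} \dd t .
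\]
If $G$ has density $g$ and $I_n(G,P) < \infty$, then $I_n(G,P) = \iint g \, \phi(f_\theta/g) \dd\mu \dd P$. The second and the first expression for $\phi$ give, respectively,
\begin{equation} \label{eq:phi}
\phi(w) \geq \tfrac14 \min\{ (w-1)^2/n, \, |w-1| \}, \qquad \phi(w) \geq w \log_+ \frac{w}{en} .
\end{equation}
In particular,
\begin{equation} \label{eq:kappa}
\kappa(g,P) \leq I_n(G,P).
\end{equation}

\result{Lemma 2}{Under (A), $\E \, {\rm h}^2(\fMP, f_P) \leq 16 I_n(P)$. Furthermore, let $g \geq \fMP$ be an integrable function that depends measurably, but otherwise arbitrarily, on the draws, and let $\hat F_m$ have density $g/\int g \dd\mu$. Then
\[
\E \, \dL(\hat F_m, F_P) \leq C I_n(P) + 10 \, \E \big\{ {\rm h}^2(g, \fMP) + \kappa(g,P) \big\}.
\]}

\noindent {\em Proof.} Fix $y$ with $f = f_P(y) \in (0,\infty)$. Let $W(\theta) = f_\theta(y)/f$, so that $P(W) = 1$ and $\hat W = \fMP(y)/f$. Put $\eta = P(\phi(W))$, and note that $\int f_P \, \eta \dd\mu = I_n(P)$.

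{\em Step 1: Hellinger distance.} Split $W - 1 = W_1 + W_2$, where $W_1$ is the part on $\{W - 1 \leq n\}$. For $x \geq 0$ with $x - 1 = a + b$,
\[
(\sqrt x - 1)^2 \leq \min\{(x-1)^2, |x-1|\} \leq a^2 + 2|b| .
\]
Take $a = \hat W_1 - P(W_1)$ and $b = \hat W_2 - P(W_2)$. By Lemma 1 and \eqref{eq:phi},
\[
\E \big( \sqrt{\hat W} - 1 \big)^2 \leq 3 P(W_1^2)/n + 4 P(W_2) \leq 16 \eta .
\]
Multiplying by $f$ and integrating proves the first claim, since $\fMP(y) = 0$ almost surely where $f_P(y) = 0$.

{\em Step 2: a pointwise bound.} Let $L$ be the smallest number with $P(W; W \leq L) \geq 1/2$. Then $L \geq 1/2$ and $P(W; W \geq L) \geq 1/2$. Write $g$ for $g(y)$, and let $\kappa_y$ be the integrand of $\kappa(g,P)$ with respect to $\mu$. We have
\[
\kappa_y = f \, P\Big( W \log_+ \frac{Wf}{3ng} \Big) \geq \frac f2 \log_+ \frac{Lf}{3ng},
\quad \text{so that} \quad
f \log \frac fg \leq 2\kappa_y + f \log_+ \frac{3n}{L}.
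\]
Let $\ell = f \log(f/g) - f + g \geq 0$. With $x = \sqrt{f/g}$, the inequality $\log x \leq x - 1$ yields $\ell \leq (2x+1)(\sqrt f - \sqrt g)^2$; compare Birg\'e and Massart (1998). We use this if $g \geq f/4$. Otherwise $\hat W < 1/4$ and $\ell \leq f \log(f/g)$. In either case,
\begin{equation} \label{eq:pointwise}
\ell \leq 5 (\sqrt f - \sqrt g)^2 + 2\kappa_y + f \log_+ \frac{3n}{L} \cdot 1\{\hat W < 1/4\}.
\end{equation}
The last term no longer involves $g$.

{\em Step 3: missed mass.} We show that the last term in \eqref{eq:pointwise} has expectation at most $C f \eta$. We may assume $L < 3n$. Let $h = \min(W,L) - P(\min(W,L))$. Then $|h| \leq L$ and $\sigma^2 = P(h^2) \leq L \, P(W) = L$. Also $|\min(W,L) - \min(1,L)| \leq \min(|W-1|, 3n)$, so \eqref{eq:phi} gives
\[
\sigma^2 \leq P\big( \min\{(W-1)^2, 3n|W-1|\} \big) \leq 12 n \eta .
\]
Since $P(\min(W,L)) \geq 1/2$, the event $\hat W < 1/4$ forces $\hat h < -1/4$. By Lemma 1 its probability is at most
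\[
256 \, \frac{\sigma^2}{n} \Big( \frac{96 \sigma^2}{n} + \frac{192 L^2}{n^2} \Big) \leq C \eta \, \frac Ln .
\]
As $(L/n) \log(3n/L) \leq 3/e$, the assertion follows.

{\em Step 4: integration.} Where $f_P(y) = 0$ we have $\ell = g = (\sqrt f - \sqrt g)^2$. Since $\log \int g \dd\mu \leq \int g \dd\mu - 1$, we have $\dL(\hat F_m, F_P) \leq \int \ell \dd\mu$. Integrate \eqref{eq:pointwise}, take expectations, and use ${\rm h}^2(f_P,g) \leq 2{\rm h}^2(f_P,\fMP) + 2{\rm h}^2(\fMP,g)$ together with Steps 1 and 3. \hfill $\Box$

\subsection*{Proof of Theorem 1}

The next lemma is a form of the minimax inequality of Fan (1972).

\result{Lemma 3}{Let $\mathcal P$ be a convex set of probability measures and $X$ a topological space. Let $P \mapsto x_P \in X$ be continuous along the convex combinations of any finitely many elements of $\mathcal P$. Suppose that $\Gamma : X \times \mathcal P \to (-\infty,\infty]$ is lower semicontinuous in the first argument and concave in the second, with $\Gamma(x_P,P) \leq 0$ for all $P$. Then any finitely many of the sets $\{x : \Gamma(x,P) \leq 0\}$ have a common point.}

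\noindent {\em Proof.} Given $P_1, \ldots, P_k$ and $\lambda$ in the unit simplex, let $P_\lambda = \sum_j \lambda_j P_j$. The sets $A_j = \{\lambda : \Gamma(x_{P_\lambda}, P_j) \leq 0\}$ are closed. By concavity, every $\lambda$ lies in some $A_j$ with $\lambda_j > 0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, closed sets with this property have a common point. \hfill $\Box$

\medskip
Assume $I_n^*(V) < \infty$, and put $U = I_n^*(V) \, V$ and $\mathcal P = \{P : P(V) < \infty\}$. Then $I_n(P) \leq P(U)$ on $\mathcal P$. For nonnegative $u, v \in L_2(\mu)$ with $\|v\| = 1$, define
\[
\Gamma_v(u,P) = \kappa(u^2,P) + \|u - v\|^2 - \|\sqrt{f_P} - v\|^2 - P(U).
\]
This is concave in $P$, because $\kappa$ is affine in $P$ and $\int v \sqrt{f_P} \dd\mu$ is concave. The term $\kappa(u^2,P)$ is nonincreasing and convex in $u$, and lower semicontinuous by Fatou's lemma. By \eqref{eq:kappa}, $\Gamma_v(\sqrt{f_P},P) \leq 0$.

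The sets $\{u \geq 0 : \Gamma_v(u,P) \leq 0\}$ are closed, convex and bounded, hence weakly compact. By Lemma 3 with $x_P = \sqrt{f_P}$, they all have a common point. Therefore the strongly convex, lower semicontinuous function $\Phi_v = \sup_P \Gamma_v(\cdot,P)$ has a unique minimizer $u_v$, and $\Phi_v(u_v) \leq 0$. Replacing $u$ by $\max(u,v)$ does not increase $\Phi_v$, so $u_v \geq v$.

To see that the method is measurable, note that $\|u_v - v\|^2 \leq 2 + P_1(U)$ for any fixed $P_1 \in \mathcal P$, so the minimizers are uniformly bounded. Moreover,
\[
\Phi_v(u) \leq \Phi_{v'}(u) + 2(\|u\|+1)\|v - v'\|, \qquad
\Phi_v(u) \geq \Phi_v(u_v) + \|u - u_v\|^2 .
\]
Hence $\|u_v - u_{v'}\|^2$ is at most a constant times $\|v - v'\|$, and $v \mapsto u_v$ is continuous.

For $v = (\fMP)^{1/2}$, the function $g = u_v^2 \geq \fMP$ solves \eqref{eq:program}. For every $P \in \mathcal P$, it satisfies
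\[
{\rm h}^2(g,\fMP) + \kappa(g,P) \leq {\rm h}^2(f_P,\fMP) + P(U).
\]
Both parts of Lemma 2 now give $\E \, \dL(\hat F_m,F_P) \leq C I_n(P) + 10 P(U) \leq C I_n^*(V) P(V)$.

\subsection*{Proof of Theorem 2}

(a) For $g = \max\{\fMP, b/(3n)\}$ we have ${\rm h}^2(g,\fMP) \leq Z/(3n)$ and $\kappa(g,P) \leq P(U)$. It remains to bound $I_n(P)$. In the notation of Lemma 2, Jensen's inequality gives $P(\log(1 + (W-1)/n)) \leq 0$, so that $\eta \leq P(W \log(1 + W/n))$. Furthermore, $\log(1 + W(\theta)/n) \leq U(\theta) + b(y)/(n f_P(y))$. Hence $I_n(P) \leq P(U) + Z/n$, and Lemma 2 applies.

(b) Apply Lemma 2 with $g = \fMP$. Convexity of $\kappa$ in $g$, stationarity and \eqref{eq:kappa} give $\E \, \kappa(\fMP,P) \leq \int I_n(F_{\theta'},P) \dd P(\theta')$. By joint convexity of the divergence, $I_n(P)$ obeys the same bound. The second inequality follows from $\KL \leq \chi^2$.

\subsection*{Proof of the Corollary}

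As $n \to \infty$, the function $(n-1)\phi(w)$ increases to $(w-1)^2/2$. Thus $(n-1) I_n^*(V)$ increases to one half of the supremum in (a). For (b), the second bound in \eqref{eq:phi} gives $I_n^*(1) \geq \mathcal C - \log n - 1$. Both claims now follow from Theorem 1.

\section{Upper bound for convex scoring rules} \label{app:convex}

Assume (C). We work with measures on $\Theta$ and write $I_n(G,P)$ for $I_n(F_G,P)$. For probability measures $P$ and $Q$ with midpoint $M$, let
\[
J(P,Q) = 2H(M) - H(P) - H(Q) = D(M,P) + D(M,Q).
\]
This function is continuous and jointly convex, and it vanishes on the diagonal.

Let $B$ be a finite measure with mass $\beta > 0$. Call a signed measure $v$ {\em admissible}\/ for $B$ if $v(\Theta) = 0$ and $-cB \leq v \leq cB$ for some $c$. For such $v$, put
\[
\Delta_\epsilon(B,v) = \frac{\beta}{\epsilon^2} \, J\Big( \frac{B + \epsilon v}{\beta}, \frac{B - \epsilon v}{\beta} \Big),
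\qquad \|v\|_B^2 = \lim_{\epsilon \to 0} \Delta_\epsilon(B,v).
\]
Finally, let $\rho(P,Q) = \|P - Q\|_{P+Q}^2$.

\result{Lemma 4}{
\begin{itemize}
\item[(a)] The limit exists and is a nonnegative quadratic form in $v$. If $B' \leq cB$ and $v$ is admissible for $B'$, then $\|v\|_B^2 \leq c \|v\|_{B'}^2$.
\item[(b)] If $(B,v)$ is random, with constant mass $\beta$ and $-cB \leq v \leq cB$ for a constant $c$, then $\|\E v\|_{\E B}^2 \leq \E \|v\|_B^2$.
\item[(c)] $D(Q,P) = \int_0^1 (1-t) \|P - Q\|_{(1-t)Q + tP}^2 \dd t$.
\item[(d)] $\rho/4 \leq J \leq \rho$, and $\rho(P,Q) \leq 12\{\rho(P,R) + \rho(Q,R)\}$ for all probability measures $P$, $Q$ and $R$.
\end{itemize}}

\noindent {\em Proof.} (a) For admissible $v_1, \ldots, v_k$, the function $\psi(x) = -H((B + \sum_j x_j v_j)/\beta)$ is convex near the origin. Moreover, $\psi(x) + \psi(x') - 2\psi((x+x')/2)$ is convex in $(x,x')$. Mollifications of $\psi$ inherit both properties, so their second directional derivatives are nonnegative convex functions. These have uniformly bounded local integrals, because $\psi$ is locally Lipschitz. They are therefore locally uniformly bounded and equi-Lipschitz. By polarization and the Arzel\`a--Ascoli theorem, $\psi$ is twice continuously differentiable, which proves the first claim.

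Clearly $\|v\|_{cB}^2 = \|v\|_B^2/c$. Since $J$ is convex and vanishes on the diagonal, $\Delta_\epsilon(B,v)$ does not increase when a measure is added to $B$. This proves the second claim.

(b) By Taylor's formula and (a), $\Delta_\epsilon(B,v) = \int_{-1}^1 (1-|s|) \|v\|_{B + s\epsilon v}^2 \dd s \leq \|v\|_B^2/(1 - c\epsilon)$. Apply Jensen's inequality to $\Delta_\epsilon$ and let $\epsilon \to 0$.

(c) Let $Q_t = (1-t)Q + tP$ and $0 < s < 1$. By propriety, the affine function $t \mapsto {\rm S}(F_{Q_s},F_{Q_t})$ is the tangent to $t \mapsto H(Q_t)$ at $s$. Taylor's formula gives $D(Q_s,P) = \int_s^1 (1-t) \|P-Q\|_{Q_t}^2 \dd t$. By convexity and lower semicontinuity, $D(Q_s,P) \to D(Q,P)$ as $s \to 0$.

(d) We have $J(P,Q) = \int_0^1 \min(t,1-t) \|P-Q\|_{Q_t}^2 \dd t$ and $\min(t,1-t)(P+Q) \leq Q_t \leq P+Q$. With (a), this gives the first claim. Let $P'$, $Q'$ and $M$ be the midpoints of $(P,R)$, $(Q,R)$ and $(P,Q)$. Expanding the definition of $J$ shows that
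\[
J(P,Q) + 2J(M,R) = J(P,R) + J(Q,R) + 2J(P',Q').
\]
By (a), $\rho(P',Q') = \frac12 \|P-Q\|_{P+Q+2R}^2 \leq \rho(P,R) + \rho(Q,R)$. Hence $J(P,Q) \leq 3\{\rho(P,R) + \rho(Q,R)\}$, and the second claim follows. \hfill $\Box$

\medskip
By (c) and (a),
\[
I_n(G,P) \geq \frac1n \int_\Theta \int_0^1 (1-t) \|\delta_\theta - G\|_{G + t\delta_\theta/n}^2 \dd t \dd P(\theta).
\]
Both factors of the integrand are nonincreasing in $t$, so Chebyshev's integral inequality yields
\begin{equation} \label{eq:one}
\int_\Theta \|\delta_\theta - G\|_{G + \delta_\theta/n}^2 \dd P
\leq \int_\Theta \int_0^1 \|\delta_\theta - G\|_{G + t\delta_\theta/n}^2 \dd t \dd P \leq 2n I_n(G,P).
\end{equation}

\result{Lemma 5}{Let $Z = \sum_i Z_i$ be a finite sum of independent random measures with constant masses $z_i$. For a probability measure $G$, $b > 0$ and $0 < t \leq 1$,
\[
\E \|Z - \E Z\|_{bG + Z + t\E Z}^2 \leq 4 \sum_i \E \|Z_i - z_i G\|_{bG + tZ_i}^2 .
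\]}

\noindent {\em Proof.} Let $Z' = \sum_i Z_i'$ be an independent copy. By Lemma 4(b) and (a), the left-hand side is at most $\E \|Z - Z'\|_B^2$, where $B = bG + t(Z + Z')$. Swapping $Z_i$ and $Z_i'$ preserves $B$ and the joint distribution. Averaging over all such swaps removes the cross terms of the quadratic form, and leaves $\sum_i \E \|Z_i - Z_i'\|_B^2$. Now add and subtract $z_i G$, and use Lemma 4(a). \hfill $\Box$

\subsection*{Proof of Theorem 3}

Assume $I_n^*(V) < \infty$, and let $U$ and $\mathcal P$ be as in the proof of Theorem 1. We keep only every $\tau$th draw and renumber. By (B), $\cK^\tau = \frac12 P + \frac12 \mathcal R$ for a Markov kernel $\mathcal R$ that preserves $P$. We may thus assume that independent fair coins decide whether each draw is {\em fresh}, that is, drawn from $P$ independently of the past, or generated by $\mathcal R$ (Nummelin, 1978). Let $r = \lfloor n/2 \rfloor \geq n/3$. Let $Q$ and $Q'$ be the empirical measures of the first and the next $r$ draws.

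{\em Step 1: the empirical measures.} Condition on the coins, and cut the first $r$ draws into blocks, starting a new block at each fresh draw. The blocks are independent, and every draw has distribution $P$. Let $L_i$ be the length of block $i$, and $Z_i$ its contribution to $Q$. Lemma 5 with $G = P$ and $b = t = 1/2$, the triangle inequality and \eqref{eq:one} bound the conditional expectation of $\rho(Q,P)$ by
\[
8 \sum_i \E \big\| Z_i - (L_i/r) P \big\|_{P + Z_i}^2 \leq 8 \sum_i \frac{L_i^2}{r^2} \, 2n I_n(P).
\]
Two draws at distance $a$ share a block with probability $2^{-a}$, so $\E \sum_i L_i^2 \leq 3r$. By stationarity,
\begin{equation} \label{eq:emp}
\E \rho(Q',P) = \E \rho(Q,P) \leq 144 I_n(P).
\end{equation}

{\em Step 2: the method.} Apply Lemma 3, with $x_P = P$, to
\[
\Gamma(G,P) = I_n(G,P) + J(G,Q) - J(P,Q) - P(U).
\]
This function is concave in $P$, satisfies $\Gamma(P,P) \leq 0$, and is lower semicontinuous in $(G,Q)$ by Fatou's lemma. The probability measures on $\Theta$ form a compact metrizable space. So there is a $G$ with $\Gamma(G,P) \leq 0$ for all $P \in \mathcal P$. The set of such pairs $(Q,G)$ is closed, and the Kuratowski--Ryll-Nardzewski selection theorem lets us choose $G$ as a Borel function of $Q$. By \eqref{eq:emp} and Lemma 4(d), for every $P \in \mathcal P$,
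\begin{equation} \label{eq:G}
\E I_n(G,P) + \E \rho(G,P) \leq C P(U).
\end{equation}
The method issues $F_M$, where $M = (G + Q')/2$.

{\em Step 3: the risk.} For $r < i \leq 2r$, let $Z_i = \delta_{\theta_i}/r$ if draw $i$ is fresh, and $Z_i = G/r$ otherwise. Given the first $r$ draws, the $Z_i$ are independent. Their sum $Z \leq 2M$ is a probability measure with conditional mean $N = (P+G)/2$. Put
\[
T = \int_0^1 \|Z - N\|_{G + Z + tN}^2 \dd t .
\]
Lemma 5 with $b = 1$ and \eqref{eq:one} show that the conditional expectation of $T$ is at most $(2/r) \, 2n I_n(G,P) \leq 12 I_n(G,P)$.

By Lemma 4(c) and (a), $D(M,P) \leq \int_0^1 \|P - M\|_{M + tP}^2 \dd t$. We decompose
\[
P - M = 2(N - Z) + 2(Z - G) + (G - M).
\]
We have $G + Z + tN \leq 5(M + tP)$ and $Z + G \leq 4M$, and also $\|G - M\|_M^2 = \rho(G,Q')/2$. Hence
\[
D(M,P) \leq C \{ T + \rho(Z,G) + \rho(G,Q') \}.
\]
Since $G + Z + tN \leq 3(Z+N)$, we have $\rho(Z,N) \leq 3T$. In addition, $\rho(N,G) \leq \rho(P,G)/2$. Two applications of Lemma 4(d) now give
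\[
D(M,P) \leq C \{ T + \rho(G,P) + \rho(Q',P) \}.
\]
By \eqref{eq:emp} and \eqref{eq:G}, $\E D(M,P) \leq C P(U) = C I_n^*(V) P(V)$, which completes the proof.

\section{Details for the Gaussian examples} \label{app:examples}

In this appendix, $c$ and $c'$ are positive constants that may depend on $p$, $k$ and $\nu$, and $n$ is large.

\subsection*{Location model}

In Theorem 2(a), take $L = n^{1/(p+k)}$ and $U(\theta) = (k+1)\log_+(|\theta|/L) \leq cV(\theta)/L^p$. Since $1 + |y|/L \leq (1 + |\theta|/L)(1 + |y-\theta|)$, we may take $b(y) = c(1 + |y|/L)^{-k-1}$. Then $Z \leq cL^k$, and the weighted risk is at most $c \, n^{-p/(p+k)}$.

For the lower bound, let $L = A n^{1/(p+k)}$. Let $P$ spread mass $L^{-p}$ uniformly over the centered ball of radius $L$, and put the rest at the origin, so that $P(V) \leq 2$. If $L/2 \leq |\theta| \leq L$ and $|y - \theta| \leq 1$, then $f_P(y) \leq cA^{-p-k}/n$. For a sufficiently large constant $A$, this gives $f_\theta(y) \geq 3en f_P(y)$. Hence $I_n(P) \geq \kappa(f_P,P) \geq c' L^{-p}$, and Theorem 1 applies.

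\subsection*{Scale model}

Take $L = n^{1/p}$ and $U(\theta) = \log_+(\theta/L) + \log_+(1/(L\theta)) \leq V(\theta)/(pn)$. We may take $b(y) = \min\{L, 1/|y|, L/y^2\}$, for which $Z = 4 + 4\log L$. The weighted risk is then at most $c \, n^{-1}\log n$.

For the lower bound, let $P$ have density $q\theta^{-q-1}$ on $[1,\infty)$, where $q = p+1$. Then $f_P(y) \leq c|y|^{-q-1}$, so that $f_\theta(y)/f_P(y) \geq c'\theta^q$ for $\theta \leq y \leq 2\theta$. By \eqref{eq:phi}, $\phi(w) \geq (w/16)\min(w/n,1)$ for $w \geq 2$. Hence, for a suitable constant $a$,
\[
I_n(P) \geq c \int_a^{n^{1/q}} \theta^{-q-1} \, \frac{\theta^q}{n} \dd\theta \geq c' \, \frac{\log n}{n}.
\]

\subsection*{The MP estimator}

Let $P = (1-1/n)\delta_a + \delta_{a'}/n$, where $|a'| = n^{1/p}$, with $a = 0$ in the location model and $a = 1$ in the scale model. Then $P(V) \leq 4$. By the computation in \eqref{eq:miss}, the lazy chain for $P$ misses $a'$ with probability at least $1/6$. On this event $\FMP = F_a$, and
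\[
\KL(F_P \| F_a) \geq \frac{\KL(F_{a'} \| F_a) - 1 - \log n}{n} \geq c \, n^{-1+2/p}.
\]

Finally, consider the Student $t$ posterior in the univariate location model, and let $s = cm^{1/\nu}$ with $c$ large. By the union bound, any stationary sampler has $\max_i |\theta_i| \leq s$ with probability at least $1/2$. On this event, $\FMP$ gives the set $\{|y| > 2s\}$ probability at most $e^{-s^2/2}$, while its probability $\alpha$ under $F_P$ is of order $1/m$. The data processing inequality yields $\KL(F_P \| \FMP) \geq \alpha(s^2/2 + \log\alpha - 1) \geq c' m^{-1+2/\nu}$.

\end{document}
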